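\documentclass{article}

\usepackage{fullpage}
\usepackage[english]{babel}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}

\title{A pigeonhole proof of the polynomial time equivalence of\\
stochastic mean-payoff games and simple stochastic games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gurvich and Miltersen proved that finding optimal pure positional strategies is equally hard, up to polynomial time reductions, in the following finite, turn-based, zero-sum games:
\begin{itemize}
\item simple stochastic games,
\item stochastic mean-payoff games with rational data, written in either unary or binary, and
\item discounted stochastic games with rational data written in binary.
\end{itemize}
We give a simpler proof. The main step is to pass from mean payoff to discounted payoff. Earlier proofs do this by studying payoffs as rational functions of the discount factor. We fix one discount factor and round two multiples of the value vector, using the pigeonhole principle. The rounded vectors are an exact certificate of mean-payoff optimality. No determinants, root bounds or series expansions are needed, and the existence of optimal positional strategies is proved along the way.
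\end{abstract}

\section{Introduction}

This note concerns two families of perfect information stochastic games in the sense of Shapley \cite{Shapley}. We use the names given to them by Gurvich and Miltersen \cite{GM}. In both, Player 1 maximizes the expected payoff and Player 2 minimizes it.
\begin{itemize}
\item {\bf Condon games} \cite{Condon}, or simple stochastic games. A token moves on a finite directed graph whose only sink is called $\mathbf 1$. Every other vertex is either owned by a player, who chooses the arc along which the token leaves, or is random, in which case a fair coin chooses between its two outgoing arcs. The payoff is $1$ if the token reaches $\mathbf 1$ and $0$ otherwise.
\item {\bf Gillette games} \cite{Gillette}. A game $G$ has a set $S$ of $n$ states. Each state has an owner and its own finite, nonempty set of actions. An action $a$ carries a reward $r_a$ and a probability distribution $p_a$ on $S$. At time $t=0,1,\dots$, the owner of the current state $u_t$ picks one of its actions $a_t$, and $u_{t+1}$ is drawn from $p_{a_t}$. The payoffs in the {\em discounted} game $G_\beta$, for $0<\beta<1$, and in the {\em undiscounted} or stochastic mean-payoff game $G_1$ are, respectively,
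\[
\sum_{t\ge0}\beta^t r_{a_t}
\qquad\text{and}\qquad
\liminf_{T\to\infty}\frac1T\sum_{t<T}r_{a_t}.
\]
Throughout, rewards, probabilities and discount factors are rational and are given as fractions.
\end{itemize}

A {\em strategy} may use randomness and the whole history of the play. We call it {\em positional} if it always makes one fixed choice at each state (or vertex) of its player. In particular, positional strategies are pure. Let $\mu^u(x,y)$ be the expected payoff from $u$ when Players 1 and 2 use $x$ and $y$. Strategies $x^*$ and $y^*$ are {\em optimal} if, respectively,
\[
\inf_y\mu^u(x^*,y)=\sup_x\inf_y\mu^u(x,y)
\qquad\text{and}\qquad
\sup_x\mu^u(x,y^*)=\inf_y\sup_x\mu^u(x,y)
\]
for every $u$, where $x$ and $y$ range over all strategies. Both conditions hold if there is a vector $f$ such that, from every $u$, the strategy $x^*$ guarantees an expected payoff of at least $f(u)$ and $y^*$ guarantees at most $f(u)$. To {\em solve} a game is to find an optimal positional strategy for each player.

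We give a new proof of the main theorem of \cite{GM}; see also Andersson and Miltersen \cite{AM}.

\begin{theorem}[Gurvich and Miltersen]\label{main}
Each of the following problems reduces to each of the others in polynomial time.
\begin{enumerate}
\item Solve a Condon game.
\item Solve an undiscounted Gillette game whose rewards and probabilities are written in binary.
\item Solve an undiscounted Gillette game whose rewards and probabilities are written in unary.
\item Solve a discounted Gillette game whose rewards, probabilities and discount factor are written in binary.
\end{enumerate}
\end{theorem}

Lemmas \ref{todisc}, \ref{tocondon} and \ref{tounary} give the reductions $2\to4\to1\to3$, and rewriting the input in binary gives $3\to2$. The difficulty lies in $2\to4$, where one needs a discount factor $\beta$ of polynomial length for which the optimal positional strategies of $G_\beta$ are optimal in $G_1$.

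The proof in \cite{GM,AM} writes the discounted payoff of every pair of positional strategies as a quotient of polynomials in $1-\beta$, by Cramer's rule. It bounds their coefficients and deduces that no comparison between two pairs changes sign near $\beta=1$. It then appeals to the proof of the theorem of Liggett and Lippman \cite{LL} to pass to $G_1$. Sharper bounds have since been obtained from better polynomials and better root estimates \cite{GGK,AGGK}. A recent preprint of OpenAI \cite[Section 2]{OpenAI} makes the argument self-contained: after the determinant and sign estimates, it expands the value in a power series and applies a martingale argument to the first two coefficients. For one player, Boone \cite{Boone} gives a different bound, but it depends on the solution of the undiscounted problem and is not expressed in terms of the input size.

Our proof never varies $\beta$ and never computes the payoff of a pair of strategies. Optimality in $G_1$ can be certified by two vectors, a {\em gain} and a {\em bias}, subject to linear inequalities whose coefficients do not involve $\beta$. If $w$ is the value vector of $G_\beta$, then $(1-\beta)w$ and $\beta w$ satisfy these inequalities up to an error of $1-\beta$. Rounding the two vectors to a suitable common denominator removes the error. This one step replaces the determinants, the coefficient bounds, the sign analysis and the limit $\beta\to1$. We assume no result about games or Markov chains. The only outside tools are Banach's fixed point theorem and two textbook facts on martingales, stated below.

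The ingredients have their own history. The gain and bias inequalities are those of the linear program for average reward decision processes \cite{DF,HK}, which is known to be a limit of the discounted program \cite{AFGS}. Their verification by martingales is standard, and ours is close to the one in \cite{OpenAI}. The use of Dirichlet's simultaneous approximation to round a vector while respecting integer inequalities comes from Frank and Tardos \cite{FT}. Lu, Xiao and Fang \cite{LXF} use that technique to choose a discount factor, but they apply it to the coefficients of rational functions, within the sign analysis. What appears to be new here is rounding the discounted value itself to obtain the certificate (Lemma \ref{round}). The reductions $4\to1$ and $1\to3$ are essentially those of \cite{GM}, the former going back to Zwick and Paterson \cite{ZP}. We prove them in full, including the simulation of rational probabilities by fair coins.

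\section{Proofs}

We use the following two facts (see, e.g., \cite{Williams}).
\begin{itemize}
\item[(M1)] A uniformly bounded submartingale $(Z_t)$ converges almost surely to a limit $Z$, and $\E Z\ge\E Z_0$. For a supermartingale the same holds with $\E Z\le\E Z_0$.
\item[(M2)] If $(m_t)$ is a uniformly bounded sequence of martingale differences, then $\frac1T\sum_{t<T}m_t\to0$ almost surely.
\end{itemize}

Let $G$ be a Gillette game. An increasing affine change of the rewards preserves optimal strategies, so we assume that all rewards lie in $[0,1]$. Let $D$ be a positive common denominator of the rewards and probabilities. We take the product of their denominators, which has polynomial length. For $f\in\mathbb R^S$, write $p_af=\sum_v p_a(v)f(v)$.

Fix $\beta\in(0,1)$ and put $\gamma=1-\beta$. Consider the equations
\[
w(u)=\begin{cases}
\max_a\,(r_a+\beta p_aw)&\text{if Player 1 owns $u$,}\\
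\min_a\,(r_a+\beta p_aw)&\text{if Player 2 owns $u$,}
\end{cases}
\]
where $a$ ranges over the actions of $u$. The right-hand side maps $[0,1/\gamma]^S$ to itself and is a $\beta$-contraction in the maximum norm, so there is a unique solution $w$ in this cube. For an action $a$ of a state $u$, put
\[
d_a=r_a+\beta p_aw-w(u).
\]
Then $d_a\le0$ for all actions of Player 1, $d_a\ge0$ for all actions of Player 2, and every state has an action with $d_a=0$. Call a positional strategy {\em tight} if it only picks actions with $d_a=0$. Both players have tight strategies. If Player 1 uses one, then every action played, by either player, has $d_a\ge0$. If Player 2 uses one, then every action played has $d_a\le0$.

\begin{lemma}[Shapley \cite{Shapley}]\label{tight}
A positional strategy is optimal in $G_\beta$ if and only if it is tight.
\end{lemma}
\begin{proof}
Under any strategies $x,y$ we have $\E\, d_{a_t}=\E[r_{a_t}+\beta w(u_{t+1})-w(u_t)]$. Multiplying by $\beta^t$ and summing gives
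\[
\mu^u(x,y)=w(u)+\E\sum_{t\ge0}\beta^td_{a_t}.
\]
So a tight strategy of either player guarantees $w(u)$ from every $u$, and tight strategies are optimal. Suppose a positional strategy picks an action with $d_a\ne0$ at $u$, and play it from $u$ against a tight strategy. The first term of the sum is strictly unfavorable to its player and no term is favorable. Hence it does not guarantee $w(u)$, and is not optimal.
\end{proof}

\begin{lemma}\label{round}
Let $G$ have $n$ states and rewards in $[0,1]$, and let $D$ be a positive common denominator of its rewards and probabilities. If $0<1-\beta\le(3D)^{-2n-1}$, then every optimal positional strategy of $G_\beta$ is optimal in $G_1$.
\end{lemma}
\begin{proof}
Write $w=g+h$, where $g=\gamma w\in[0,1]^S$ and $h=\beta w$. For an action $a$ of a state $u$, the definition of $d_a$ gives
\begin{equation}\label{approx}
r_a+p_ah-h(u)-g(u)=d_a,
\qquad
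p_ag-g(u)=\gamma d_a+\gamma(p_ag-r_a).
\end{equation}
The last term has absolute value at most $\gamma$.

\medskip\noindent{\em Rounding.}
Cut $[0,1)^{2n}$ into $(3D)^{2n}$ half-open cubes of side $1/(3D)$. Two of the vectors $j\cdot(g,h)$, for $j=0,1,\dots,(3D)^{2n}$, have their fractional parts in the same cube. Subtracting them gives an integer $q$ with $1\le q\le(3D)^{2n}$ such that every entry of $q\cdot(g,h)$ is at distance less than $1/(3D)$ from an integer. Put $\delta=1/(Dq)$. There are thus vectors $\hat g,\hat h$, whose entries are integer multiples of $1/q$, with
\[
\|\hat g-g\|_\infty<\delta/3,\qquad \|\hat h-h\|_\infty<\delta/3.
\]
Also, $\gamma\le\delta/3$ by hypothesis. We claim that
\begin{equation}\label{exact}
r_a+p_a\hat h-\hat h(u)-\hat g(u)\ge0
\quad\text{and}\quad
p_a\hat g-\hat g(u)\ge0
\qquad\text{whenever }d_a\ge0.
\end{equation}
Indeed, by (\ref{approx}), the first expression exceeds $-3\cdot\delta/3=-\delta$, and the second exceeds $-\gamma-2\delta/3\ge-\delta$. Both are integer multiples of $\delta$, so both are nonnegative. In the same way, both are nonpositive whenever $d_a\le0$.

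\medskip\noindent{\em Verification.}
Fix a starting state $u_0$. Let Player 1 use a tight strategy and Player 2 any strategy, so that (\ref{exact}) applies to every action played. Given the history $u_0,a_0,\dots,u_t,a_t$, the next state has distribution $p_{a_t}$. By the second inequality of (\ref{exact}), $\hat g(u_t)$ is therefore a bounded submartingale. By (M1) it converges almost surely to some $Z$ with $\E Z\ge\hat g(u_0)$. The first inequality reads
\[
r_{a_t}\ \ge\ \hat g(u_t)+\bigl(\hat h(u_t)-\hat h(u_{t+1})\bigr)+\bigl(\hat h(u_{t+1})-p_{a_t}\hat h\bigr).
\]
Average over $t<T$ and let $T\to\infty$. Almost surely, the three terms on the right contribute $Z$, $0$ and $0$: the second telescopes, and (M2) applies to the third. So the payoff in $G_1$ is almost surely at least $Z$, and its expectation is at least $\hat g(u_0)$.

If instead Player 2 uses a tight strategy and Player 1 any strategy, all these inequalities are reversed, and the expected payoff is at most $\hat g(u_0)$. Hence tight strategies are optimal in $G_1$, and Lemma \ref{tight} finishes the proof.
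\end{proof}

Since tight strategies exist, we have also shown that both players have optimal positional strategies in $G_1$. This is the theorem of Liggett and Lippman \cite{LL} for rational data.

\begin{lemma}\label{todisc}
There is a polynomial time reduction from solving undiscounted Gillette games to solving discounted ones, with all numbers in binary.
\end{lemma}
\begin{proof}
The fraction $\beta=1-(3D)^{-2n-1}$ has $O(n\log(3D))$ bits. By Lemma \ref{round}, any solution of $G_\beta$ is a solution of $G_1$.
\end{proof}

\begin{lemma}\label{tocondon}
There is a polynomial time reduction from solving discounted Gillette games, with all numbers in binary, to solving Condon games.
\end{lemma}
\begin{proof}
Given $G$ and $\beta$, we build a Condon game $C$. It contains the states of $G$ with their owners, the sink $\mathbf 1$, and a vertex $\mathbf 0$ of Player 2 whose only arc is a loop. Each action $a$ of a state $u$ becomes an arc from $u$ into a separate gadget of random vertices, which the token leaves
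\[
\text{for $v\in S$ with probability $\beta p_a(v)$,}\qquad
\text{for $\mathbf 1$ with probability $\gamma r_a$,}\qquad
\text{for $\mathbf 0$ with probability $\gamma(1-r_a)$.}
\]

The gadget is the usual interval sampler (cf.\ \cite{HH}) with rejection. Write these probabilities as $c_1/N,\dots,c_{n+2}/N$, where $N$ is $D$ times the denominator of $\beta$, and let $k$ be least with $2^k>N$. Split the $k$-bit strings, in lexicographic order, into consecutive blocks of sizes $c_1,\dots,c_{n+2}$ and $2^k-N$. The gadget draws a string one fair bit at a time, until its block is determined. It then takes the corresponding exit or, for the last block, starts again. One attempt selects exit $j$ with probability $c_j/2^k$, so exit $j$ is eventually taken with probability $c_j/N$. The random vertices are the prefixes that do not yet determine a block. The extensions of such a prefix straddle a boundary between blocks, so there are at most $n+2$ such prefixes of each length, and at most $(n+2)k$ in all. Generating them in order of length builds $C$ in polynomial time.

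Positional strategies of $C$ are identified with those of $G$. By Lemma \ref{tight}, it suffices to show that the optimal ones in $C$ are tight. Extend $g=\gamma w$ by $g(\mathbf 0)=0$ and $g(\mathbf 1)=1$. A {\em round} consists of choosing an action $a$ at a state $u$ and passing through its gadget. Given the past and $a$, the expected change of $g$ in the round is
\[
\gamma r_a+\beta p_ag-g(u)=\gamma d_a.
\]
Every round ends in $\{\mathbf 0,\mathbf 1\}$ with probability $\gamma$, so the number $R$ of rounds has finite expectation. Summing over the rounds gives, for any strategies in $C$ and any starting state $u$,
\[
\Pr[\text{the token reaches }\mathbf 1]=g(u)+\gamma\,\E\sum_{t<R}d_{a_t}.
\]
As in Lemma \ref{tight}, a tight strategy of either player guarantees $g(u)$, while a positional strategy that picks an action with $d_a\neq0$ at $u$ does strictly worse from $u$ against a tight opponent. So only tight positional strategies can be optimal in $C$.
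\end{proof}

\begin{lemma}\label{tounary}
There is a polynomial time reduction from solving Condon games to solving undiscounted Gillette games with all numbers in unary.
\end{lemma}
\begin{proof}
Turn every vertex into a state. A player's vertex keeps its owner and gets one deterministic action for each outgoing arc. The other vertices go to Player 1 and get a single action each: at a random vertex it follows each of the two arcs with probability $1/2$, and at $\mathbf 1$ it stays at $\mathbf 1$. The action at $\mathbf 1$ has reward $1$ and all others have reward $0$. Only the numbers $0$, $1/2$ and $1$ occur. On every play, the average reward tends to $1$ if $\mathbf 1$ is reached and is $0$ otherwise. The two games thus have the same strategies and the same payoffs, and hence the same solutions.
\end{proof}

This proves Theorem \ref{main}. The last proof also carries the existence of optimal positional strategies over to Condon games, so all four problems always have a solution. Each reduction makes one query and accepts any solution to it.

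\section{Open problems}

The exponent $2n+1$ in Lemma \ref{round} comes from rounding $2n$ numbers. The algebraic estimates of \cite{AGGK} give an exponent of about $n$, and they also give optimality for all larger discount factors. Theorem \ref{main} needs neither refinement. Can they, too, be obtained by rounding?

Gurvich and Miltersen asked whether their theorem extends to the games of Filar \cite{Filar}, in which moves are simultaneous but only one player controls the transitions at each state. Optimal strategies there may be mixed, and their probabilities would enter (\ref{exact}) as coefficients with denominators depending on $\beta$, so our integrality argument does not apply as it stands. Can the strategies be rounded together with the gain and the bias?

\end{document}
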